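# The Slow Scaling Limits of the Glauber Dynamics for Neural Networks with Finitely Many Mean Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Markov processes are scaling limits of the Glauber dynamics for networks of $N$ neurons whose connection matrices have $d$ distinct rows, if the minima of the free energy density may be degenerate. On every time scale of at least $N^2$ iterations, we prove that limits exist along subsequences, and that they are reversible Markov chains whose number of states is bounded in terms of $d$. Conversely, every finite reversible chain occurs within a single minimum of a Hopfield model with finitely many correlated patterns. The threshold $N^2$ is sharp: just below it, Hopfield models produce every Langevin diffusion with a confining polynomial potential.

## 1. Introduction and Results

Let $\omega$ be the Gibbs distribution on $\mathcal S_N=\{1,-1\}^N$, at a fixed inverse temperature $\beta>0$, for the energy $-\frac12\sum_{i,j}J_{Nij}S_iS_j$. One step of the Glauber dynamics resamples a randomly chosen spin. It takes a distribution $u\omega$ to $(W_Nu)\omega$, where

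$$W_Nu=\frac1N\sum_{i=1}^N \mathbb E_\omega\big[u\,\big|\,S_j,\ j\ne i\big].\tag{1.1}$$

We work with the class of networks studied by Koch [1].

**Assumption (A1).** *The sites are divided into $d$ blocks $\mathcal B_{N,k}$, with $d$ independent of $N$. The matrix $J_N$ is symmetric, and constant on each product of two blocks.*

**Assumption (A2).** *The numbers $\ell^{(N)}_k=|\mathcal B_{N,k}|/N$ and $P^{(N)}_{km}=N^{-1}\sum_{i\in\mathcal B_{N,k},\,j\in\mathcal B_{N,m}}J_{Nij}$ converge, to $\ell^{(\infty)}_k>0$ and $P^{(\infty)}_{km}$.*

The mean fields $y_k(S)$ are the averages of the spins over the blocks. Their free energy density is

$$h^{(N)}(y)=-\frac12\sum_{k,m}P^{(N)}_{km}y_ky_m+\frac1\beta\sum_k\ell_k^{(N)}I(y_k),\qquad I(y)=\int_0^y\tanh^{-1}t\,dt .\tag{1.2}$$

Koch makes a third assumption, namely that $h^{(\infty)}$ has a local minimum with a positive definite Hessian. He proves that near this point, on the time scale $N$, the dynamics converges in $L^1$ to an Ornstein–Uhlenbeck process. We drop the third assumption and ask what the scaling limits can then be.

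Let $\mathcal X$ be a finite set, or a finite union of copies of $\mathbb R^n$, with a probability measure $\mu$ of full support. Let $T_t$ be a strongly continuous symmetric Markov semigroup on $L^2(\mu)$ which, for $t>0$, maps bounded functions to continuous ones. We call $T_t$ a *scaling limit on the time scale $\theta_N$* if there are maps $Z_N:\mathcal S_N\to\mathcal X$, depending only on the mean fields, with two properties. First, the law of $Z_N$ under $\omega$ tends to $\mu$. Second, if $u_N$ are uniformly bounded probability densities, and the law of $Z_N$ under $u_N\omega$ tends to $f\mu$, then

$$\big\|W_N^{\,n(N)}u_N-(T_tf)\circ Z_N\big\|_{L^1(\omega)}\longrightarrow0\qquad\text{whenever}\quad n(N)/\theta_N\to t\in(0,\infty).\tag{1.3}$$

This describes the joint law of all $N$ spins in total variation, so no slow variable can be left out of $Z_N$.

**Theorem 1.1.** *For every $d$ there is an integer $m(d)$ with the following property. Assume (A1) and (A2), and let $\theta_N\ge N^2$. Then every subsequence has a further subsequence along which a scaling limit on the time scale $\theta_N$ exists. Every such limit is a reversible Markov chain with at most $m(d)$ states.*

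For the converse we only need the Hopfield model [2], where $J_{Nij}=\xi_i\cdot\xi_j/N$ with $\xi_i\in\{1,-1\}^p$. The number $p$ of patterns is fixed, the patterns may be correlated, and the blocks are the level sets of $i\mapsto\xi_i$. We call the model *fixed* if $|\mathcal B_{N,k}|=N\ell_k^{(\infty)}+\mathcal O(1)$, so that no parameter is tuned with $N$.

Nonzero minima come in pairs, by the symmetry $S\mapsto-S$. The *double* of a process on $\mathcal X$ is the process on $\{+,-\}\times\mathcal X$ whose sign never changes.

**Theorem 1.2.** *Let $L$ generate a Markov chain on a finite set, reversible with respect to a positive probability vector. Then there are a fixed Hopfield model, a value of $\beta$, and constants $c>0$ and $\alpha\in(2,3)$, such that*

*(a) $h^{(\infty)}$ has exactly two local minima $\pm y^*$;*

*(b) the double of $e^{tL}$ is a scaling limit on the time scale $cN^\alpha$, with one copy at each minimum.*

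**Theorem 1.3.** *Let $V$ be a polynomial on $\mathbb R^n$, bounded below, with $e^{-V}$ integrable. Let $2-2/\deg V<\alpha<2$. Then there is a Hopfield model satisfying (A1), (A2) and (a), for which the double of the diffusion with generator $\Delta-\nabla V\cdot\nabla$ is a scaling limit on a time scale $cN^\alpha$. Near each minimum, $Z_N$ is affine in the mean fields.*

Thus, up to the doubling, the limits on time scales $\theta_N\ge N^2$ are exactly the finite reversible chains. The exponent $2$ in Theorem 1.1 cannot be lowered.

For nondegenerate minima, the Ornstein–Uhlenbeck picture now yields sharp mixing times [3]. At the critical temperature of the Curie–Weiss model and its ferromagnetic block versions, the time scale is $N^{3/2}$ [4,5], and the Curie–Weiss limit has a cubic drift; see [6]. Higher polynomial drifts have been obtained by tuning the single spin distribution [7]. On exponential time scales, the dynamics has been reduced to jumps between wells, under nondegeneracy conditions on the critical points [8,9]. For diffusions, transition times between certain degenerate wells are computed in [10,11]. Theorem 1.1 needs no condition on the critical points, and no rate in (A2). In Theorem 1.2, all states of the chain lie in the same well.

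**Remarks.**

1) The states in Theorem 1.2 are separated by narrow passages, at no cost in $h^{(\infty)}$. The region where $N(h^{(\infty)}-\min h^{(\infty)})$ is bounded shrinks to $\pm y^*$, but it consists of chambers joined by thin channels. Such geometries are used in spectral theory to imitate graph Laplacians [12]. A related tunneling effect on polynomial time scales occurs in zero range processes [13].

2) We do not classify all limits below $N^2$, and we obtain no explicit value of $m(d)$. Initial states far from equilibrium are not covered by (1.3).

## 2. Proofs

The letters $c,C$ denote positive constants that do not depend on $N$. Since $W_N$ is an average of orthogonal projections in $L^2(\omega)$, we have $0\le W_N\le \mathrm I$. Its Dirichlet form is

$$\mathcal E_N(u)=\langle u,(\mathrm I-W_N)u\rangle=\frac1N\sum_i\mathbb E\operatorname{Var}(u\,|\,S_j,\ j\neq i).\tag{2.1}$$

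We begin with Theorem 1.1. "Definable" refers to the structure $\mathbb R_{\rm an,exp}$ generated by the globally subanalytic sets and the exponential function. This structure is o-minimal [14]. We use the monotonicity theorem, $C^1$ cell decomposition and definable choice, which hold uniformly in definable families [15]. We also use two facts about volumes.

(F1) In a definable family of subsets of $[0,1]^d$ of dimension less than $d$, the $\delta$-neighborhoods have volume at most $C\delta$, for $\delta\le1$ [16].

(F2) In a globally subanalytic family of bounded sets, the volume is a polynomial in subanalytic functions of the parameters and their logarithms [17]. In particular, it is definable.

**Lemma 2.1.** *The local minima of $h^{(\infty)}$ lie in $(-1,1)^d$. Their number is finite, and bounded in terms of $d$.*

**Proof.** The first claim holds because $I'$ diverges at $\pm1$. The critical points are given by $y_k=\tanh s_k$, where

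$$s_k=\beta\big(\ell_k^{(\infty)}\big)^{-1}\sum_mP^{(\infty)}_{km}\tanh s_m .\tag{2.2}$$

The solutions form a compact real analytic set. If it is infinite, then by curve selection it contains a nonconstant analytic arc $s(t)$. Let $v_1,\dots,v_r$ be a $\mathbb Z$-basis of the group generated by the functions $s_k(t)-s_k(0)$. The field $\mathbb C(e^{v_1},\dots,e^{v_r})$ contains every $\tanh s_k$, hence every $s_k$, hence every $v_j$. Its transcendence degree is at most $r$.

This contradicts the theorem of Ax [18]: if $r\ge1$ and $v_1,\dots,v_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(v,e^v)$ has transcendence degree at least $r+1$. The bound is uniform because the solution sets of (2.2) form a definable family. ∎

The main estimate is a Poincaré inequality with boundedly many constraints.

**Lemma 2.2.** *Consider a globally subanalytic family of continuous functions $H$ on $[-1,1]^d$, and let $\mu_H$ be the probability measure proportional to $e^{-H}dy$. There are an integer $m$, and constants $C_\varepsilon$ for $\varepsilon>0$, such that for every $H$ and $\varepsilon$,*

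$$\int u^2d\mu_H\le\varepsilon\|u\|_\infty^2+C_\varepsilon\int|\nabla u|^2d\mu_H\tag{2.3}$$

*on a subspace of codimension at most $m$ in the Lipschitz functions.*

**Proof.** The measure $\mu_H$ is a mixture of the uniform distributions on the sets $\Omega_s=\{H<s\}$, $s>\min H$. The mixing density is $\rho(s)=\text{const}\cdot e^{-s}|\Omega_s|$.

Let $\psi(s,\cdot)$ be the Rosenblatt map [19] from $(0,1)^d$ to the uniform distribution on $\Omega_s$. Its $j$-th component is the $t_j$-quantile of $y_j$, given the preceding components; we set it to zero where the conditioning is undefined. Then $\psi$ carries $\nu=\rho(s)\,ds\,dt$ to $\mu_H$. The conditional distribution functions are ratios of volumes. By (F2), $\psi$ and $\rho$ therefore belong to definable families, if the normalizing constant is treated as a parameter.

On a coordinate line, each component of $\psi$ is bounded and has boundedly many intervals of monotonicity. Hence

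$$\int\big(|\partial_t\psi|+|\partial_s\psi|/\rho\big)\,d\nu\le C.\tag{2.4}$$

Let $\mathcal G$ be the open set of points near which $\psi$ is $C^1$ and the integrand is less than $1/\delta$. Its complement has measure at most $C\delta$. By (F1), applied to the boundaries of the slices $\mathcal G_s$, the same holds for

$$\mathcal G'=\{(s,t):\ \overline B(t,\delta)\subset\mathcal G_s\}.$$

Decompose $\mathcal G'$ into cells, with $s$ as the first coordinate, and keep the open ones. Each lies over an interval, has connected slices, and has a definable section $s\mapsto\tau(s)$. Subdivide the intervals so that, on each, $\tau$ is $C^1$ and $|\tau'|\le\rho/\delta$ holds everywhere or nowhere. Discard the cells of the second kind. Their measure is at most $C\delta$, since $\int|\tau'|ds\le C$. The number of remaining cells has a bound $m$ that is independent of both $H$ and $\delta$.

Let $\mathcal C$ be one of them. By approximation we may assume that $u$ is $C^1$. Put $U=u\circ\psi$ and $e(s)=\int|\nabla u|^2(\psi(s,t))\,dt$, and let $a(s)$ be the average of $U(s,\cdot)$ over $B(\tau(s),\delta)$. Cover the connected set $\mathcal C_s$ by at most $C_\delta$ balls of radius $\delta/2$ with centers in $\mathcal C_s$, one center being $\tau(s)$. The doubled balls lie in $\mathcal G_s$. Chaining their Poincaré inequalities gives the first of the bounds

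$$\int_{\mathcal C_s}(U-a(s))^2dt\le C_\delta\, e(s),\qquad |a'(s)|\le C_\delta\,\rho(s)\,e(s)^{1/2}.\tag{2.5}$$

The second follows by differentiating the average. It implies $(\operatorname{osc}a)^2\le C_\delta\int\rho e\,ds$, and $\int\rho e\,ds=\int|\nabla u|^2d\mu_H$. So if $\bar U$ is the $\nu$-average of $U$ on $\mathcal C$, then

$$\int_{\mathcal C}(U-\bar U)^2d\nu\le C_\delta\int|\nabla u|^2d\mu_H.$$

We obtain (2.3) by taking $\delta$ small and requiring $\bar U=0$ on each remaining cell. ∎

**Lemma 2.3.** *There is an integer $m(d)$ such that, under (A1) and (A2), for every $\varepsilon>0$ and all large $N$,*

$$\|u\|_2^2\le\varepsilon\big(\|u\|_\infty^2+N^2\mathcal E_N(u)\big)\tag{2.6}$$

*on a subspace of $L^2(\omega)$ of codimension at most $m(d)$.*

**Proof.** Let $\bar u=\mathbb E[u|y]$. This is an average over permutations within blocks, so $\mathcal E_N(\bar u)\le\mathcal E_N(u)$.

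For $n$ uniformly distributed spins with a given sum, the variance is at most $Cn^{-1}\sum_{i,j}\mathbb E(u(S^{ij})-u(S))^2$, where $S^{ij}$ is obtained by exchanging two spins [20]. We tensorize this inequality over the blocks and write each exchange as two flips. A flip changes $\omega$ by a bounded factor, and therefore

$$\|u-\bar u\|_2^2\le CN\mathcal E_N(u).\tag{2.7}$$

Surround each global minimum of $h^{(\infty)}$ by a cube of small radius $R$. The concentric cubes of radius $R/2$ carry probability $1-o(1)$. On the larger cubes, by Stirling's formula, the law of $y$ is proportional to $e^{-N\beta h^{(N)}}$ up to bounded factors. This weight varies by a bounded factor across a lattice cell, and the transition probabilities between neighboring values of $y$ are bounded below. Thus the multilinear interpolation $\tilde u$ of $\bar u$ satisfies

$$\|\bar u\|_2^2\le C\int\tilde u^2d\tilde\mu+o(1)\|u\|_\infty^2,\qquad\int|\nabla\tilde u|^2d\tilde\mu\le CN^2\mathcal E_N(u).\tag{2.8}$$

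Here $\tilde\mu$ is a multiple of $e^{-N\beta h^{(N)}}dy$ on the cubes, of mass at most $C$, and $C$ is independent of $R$.

Rescale a cube to $[-1,1]^d$. Then $N\beta h^{(N)}$ becomes a quadratic polynomial plus $2d$ terms $b(1+b'y_k)\ln(1+b'y_k)$, with $|b'|\le\frac12$. These functions form a globally subanalytic family that depends only on $d$. By Lemmas 2.1 and 2.2, after imposing at most $m(d)$ linear conditions we get

$$\int\tilde u^2d\tilde\mu\le C\varepsilon'\|u\|_\infty^2+CC_{\varepsilon'}R^2N^2\mathcal E_N(u).$$

Choose first $\varepsilon'$, then $R$, and use (2.7) and (2.8). ∎

**Proof of Theorem 1.1.** Call a sequence $u_N$ *slow* if $\|u_N\|_\infty$ and $\theta_N\mathcal E_N(u_N)$ are bounded. Products and Lipschitz functions of slow sequences are slow. So is $W_N^nu_N$, if $u_N$ is uniformly bounded and $n\ge c\theta_N$, because $\mathcal E_N(W_N^nu)\le\|u\|_2^2/n$. Applying (2.6) to a linear combination, we find:

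($*$) No subsequence carries $m(d)+1$ slow sequences whose Gram matrix has a nonsingular limit.

Along subsequences of the given one, consider partitions $\mathcal A_{N,1},\dots,\mathcal A_{N,m}$ of $\mathcal S_N$ such that $\omega(\mathcal A_{N,i})\to\mu_i>0$, and such that each indicator function differs from a slow sequence by $o(1)$ in $L^2$. By ($*$) we have $m\le m(d)$. Choose a subsequence and partitions for which $m$ is maximal. By (2.7), we may assume that the label $Z_N\in\{1,\dots,m\}$ depends only on $y$. Let $\Pi_N$ be the conditional expectation given $Z_N$.

We claim that $\|u_N-\Pi_Nu_N\|_2\to0$ for every slow sequence. If not, pass to a subsequence along which the conditional laws of $u_N$ converge, and one limit, say on $\mathcal A_{N,1}$, is not a point mass. By ($*$), applied to Lipschitz functions of $u_N$ with disjoint supports, the limits have finite support. A Lipschitz function that separates one atom from the others then splits $\mathcal A_{N,1}$ into two admissible parts. This contradicts maximality.

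Now let $u_N$ be uniformly bounded and $n\ge c\theta_N$. The claim applies to $W_N^nu_N$ and to $W_N^n\mathbf 1_{\mathcal A_{N,i}}$. Since $W_N$ is symmetric, it follows that

$$\|W_N^nu_N-\Pi_NW_N^n\Pi_Nu_N\|_2\to0.\tag{2.9}$$

We have $\|W_N^n-W_N^{n'}\|\le|n-n'|/\min(n,n')$. So along a further subsequence, the stochastic $m\times m$ matrices $\Pi_NW_N^n\Pi_N$ converge to a matrix $T_t$ whenever $n/\theta_N\to t>0$. These matrices are reversible for $\mu$, and they form a semigroup by (2.9). The bound $\|u-W_N^nu\|_2^2\le n\mathcal E_N(u)$, applied to slow sequences, shows that $T_t\to\mathrm I$ as $t\downarrow0$. Finally, (2.9) gives (1.3).

If $T_t$ is any scaling limit and $f$ is bounded and continuous, then by (1.3) and linearity, $(T_tf)\circ Z_N$ is close to a slow sequence. By ($*$), the injective operator $T_t$ has rank at most $m(d)$. Hence $\mathcal X$ has at most $m(d)$ points. ∎

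To identify limits we use a version of Mosco convergence; compare [21]. Consider probability spaces with quadratic forms $\mathcal D_N$, and with maps $Z_N$ to $\mathcal X$ whose laws tend to $\mu$. For uniformly bounded $u_N$, write $u_N\to f$ if $\|u_N-f'\circ Z_N\|_2\to\|f-f'\|_2$ for all bounded continuous $f'$. Let $\mathcal D$ be the Dirichlet form of $T_t$. We say that $\mathcal D_N$ *converges* to $\mathcal D$ if the following two conditions hold.

(C1) Along any subsequence, if $\|u_N\|_\infty$ and $\mathcal D_N(u_N)$ are bounded, then along a further subsequence $u_N\to f$ for some $f$, and $\mathcal D(f)\le\liminf\mathcal D_N(u_N)$.

(C2) For every $f$ in some form core and every $\delta>0$, there are $u_N\to f$ with $\limsup\mathcal D_N(u_N)\le\mathcal D(f)+\delta$.

**Lemma 2.4.** *If $\theta_N\to\infty$ and $\theta_N\mathcal E_N$ converges to $\mathcal D$, then (1.3) holds.*

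**Proof.** Let $u_N$ be uniformly bounded, with $\langle u_N,f'\circ Z_N\rangle\to\langle f,f'\rangle$ for all bounded continuous $f'$. For $b>0$,

$$-\big\langle u_N,\big(b+\theta_N(\mathrm I-W_N)\big)^{-1}u_N\big\rangle=\min_v\big[\theta_N\mathcal E_N(v)+b\|v\|_2^2-2\langle u_N,v\rangle\big].$$

The minimizer is bounded by $\|u_N\|_\infty/b$ and has bounded energy. By (C1) and (C2), the minima converge to the corresponding minimum for $\mathcal D$ and $f$. So the spectral measures converge vaguely, and $\langle u_N,W_N^nu_N\rangle\to\langle f,T_tf\rangle$ if $n/\theta_N\to t>0$. By polarization, the analogous limit holds for pairs of such sequences. Expanding $\|W_N^nu_N-(T_tf)\circ Z_N\|_2^2$, we see that it tends to zero. ∎

We turn to Hopfield models. Let $g=\ln\cosh$. For sign vectors $\xi^{(k)}\in\{1,-1\}^p$ and weights $w_k>0$, define

$$\Phi_w(x)=\tfrac12|x|^2-\sum_kw_k\,g(\xi^{(k)}\cdot x),\qquad x\in\mathbb R^p.\tag{2.10}$$

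If $w=\beta\ell^{(\infty)}$, then the local minima of $\Phi_w$ and $h^{(\infty)}$ correspond bijectively. Indeed, $\Phi_w$ and $\beta^2h^{(\infty)}$ arise by minimizing $\frac12|x|^2+\sum_kw_k[I(y_k)-y_k\,\xi^{(k)}\cdot x]$ over $y$ and over $x$, respectively, and both minimizers are unique and continuous.

Put $N'=N/\beta$ and $x(S)=\sum_i\xi_iS_i/N'$. Let $X$ be $x(S)$ plus an independent centered Gaussian vector with covariance $\mathrm I/N'$. Then $X$ has a density proportional to $e^{-N'\Phi}$, where $\Phi=\Phi_{\beta\ell^{(N)}}$. Given $X$, the spins are independent, with means $\tanh(\xi_i\cdot X)$.

This Hubbard–Stratonovich variable is used for functional inequalities in [22]. We need a comparison in both directions, with sharp constants. Let $\gamma(X)$ be the largest eigenvalue of

$$\mathrm I-D^2\Phi(X)=\frac1{N'}\sum_ig''(\xi_i\cdot X)\,\xi_i\xi_i^T.$$

**Lemma 2.5.** *(a) Given a function $u$ on $\mathcal S_N$, let $\varphi(X)=\mathbb E[u|X]$. Then*

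$$\mathbb E(u-\varphi)^2\le N\mathcal E_N(u),\qquad\mathbb E\big[|\nabla\varphi|^2/\gamma\big]\le NN'\mathcal E_N(u).$$

*(b) Given a compactly supported $\varphi\in H^1(\mathbb R^p)$, let $u=\mathbb E[\varphi(X)|S]$. Then*

$$\mathbb E(u-\varphi)^2\le\frac{\mathbb E|\nabla\varphi|^2}{N'},\qquad NN'\mathcal E_N(u)\le(1+CN^{-1/2})\,\mathbb E\big[\gamma\, e^{C|\nabla\Phi|}|\nabla\varphi|^2\big].$$

**Proof.** (a) We have $\nabla\varphi=\operatorname{Cov}(u,\sum_i\xi_iS_i\,|\,X)$, so $|\nabla\varphi|^2\le N'\gamma\operatorname{Var}(u|X)$. By the Efron–Stein inequality, and since conditioning lowers the mean variance,

$$\mathbb E\operatorname{Var}(u|X)\le\sum_i\mathbb E\operatorname{Var}(u\,|\,X,S_j,\ j\ne i)\le N\mathcal E_N(u).$$

(b) The first bound is the Gaussian Poincaré inequality. For the second, fix all spins but $S_i$, and write $x(S)=x^0+S_i\xi_i/N'$. Let $n_s$ be the Gaussian density with mean $x^0+s\xi_i/N'$ and covariance $\mathrm I/N'$. The conditional variance of $u$ equals

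$$\frac{g''(\xi_i\cdot x^0)}{N'^2}\Big(\frac12\int_{-1}^1\!ds\int\xi_i\cdot\nabla\varphi\;n_s\,dX\Big)^2 .$$

Apply Jensen's inequality. Then replace $n_s$ by $n_{S_i}$, and $g''(\xi_i\cdot x^0)$ by $g''(\xi_i\cdot X)$, at the cost of a factor $\exp(C|X-x(S)|+C/N)$. Summation over $i$ gives

$$NN'\mathcal E_N(u)\le\mathbb E\big[\gamma|\nabla\varphi|^2e^{C|X-x(S)|+C/N}\big].$$

Given $X$, the vector $x(S)$ is bounded, with mean $X-\nabla\Phi(X)$ and variance $\mathcal O(1/N)$. The assertion follows. ∎

Next we prescribe the singularity of $\Phi_w$, together with the metric in which it is written. Let $M\ge4$ be even. Call $G(z)=G_0(z)+|z|^M$ on $\mathbb R^n$ *admissible* if all monomials of the polynomial $G_0$ have degree between $3$ and $M-1$, and if $Az\cdot\nabla G_0\ge0$ for some positive diagonal matrix $A$. Then

$$G(z)\ge|z|^M,\qquad|\nabla G(z)|\ge c|z|^{M-1}.\tag{2.11}$$

By a *jet* we mean a Taylor polynomial of degree $M$ without its constant term. By (2.11), a function with jet $G$ at $0$, and with a given bound on its derivatives of order $M+1$, has no nonzero critical point in a fixed ball.

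**Lemma 2.6.** *Let $G$ be admissible. There are $\varepsilon,\lambda>0$, sign vectors $\xi^{(k)}$, and positive weights $w(r)$ that depend smoothly on a small jet $r$ and have a constant sum, such that the following holds.*

*(a) $\Phi_{w(0)}$ has exactly two local minima $\pm x^*$.*

*(b) Near $x^*$ there are coordinates $(z,\eta)\in\mathbb R^n\times\mathbb R^{p-n}$, depending smoothly on $r$, in which*

$$\Phi_{w(r)}=\mathrm{const}+\Gamma_r(z)+B(\eta),\qquad\Gamma_r=\varepsilon G+r+\mathcal O(|z|^{M+1}),\tag{2.12}$$

*where $B$ is a positive definite quadratic form. For $r=0$ their origin is $x^*$, and their differential at $x^*$ is $\lambda$ times an orthogonal map.*

**Proof.** *Step 1: a network with thresholds.* We start from a representation by ridge functions, as in approximation theory [23]. Normalize the measure $da$ on the unit sphere by $\int(a\cdot x)^2da=|x|^2$. The map $Q\mapsto\int Q(a)(a\cdot x)^jda$ is injective, hence bijective, on the forms of degree $j$, because powers of linear forms span these forms. Therefore $G(x)=\int p_a(a\cdot x)\,da$. Here the polynomials $p_a$ are continuous in $a$, have degree $M$ and a common positive leading coefficient, and satisfy $p_a(0)=p_a'(0)=0$.

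Convolution with the probability density $g''/2$ preserves leading terms, so $p_a''=\frac12g''*q_a$ for some polynomial $q_a$. Define

$$p_{a,\varepsilon}''=\tfrac12g''*\min(q_a,1/\varepsilon),\qquad p_{a,\varepsilon}(0)=p_{a,\varepsilon}'(0)=0,\qquad\Psi_\varepsilon(x)=\int p_{a,\varepsilon}(a\cdot x)\,da .$$

As $\varepsilon\to0$, we have $\Psi_\varepsilon\to G$ locally uniformly with all derivatives. For $\varepsilon\le1$, the bound $\min(q_a,1/\varepsilon)\ge1-C\mathbf 1_{[-C,C]}$ gives $x\cdot\nabla\Psi_\varepsilon\ge|x|^2-C|x|$. Furthermore, for some vector $x^\circ$,

$$\varepsilon\Psi_\varepsilon(x)=\mathrm{const}+\tfrac12|x+x^\circ|^2-\int g(a\cdot x-b)\,d\varrho,\qquad d\varrho=\tfrac12\big(1-\varepsilon q_a(b)\big)_+\,da\,db.\tag{2.13}$$

The measure $\varrho$ is positive and has compact support.

The jets of the functions $g(a\cdot x-b)$ with $|b|<1$ span all jets, since $g',\dots,g^{(M)}$ are polynomials in $\tanh$ of distinct degrees. So a change of size $o(\varepsilon)$ in the density of $\varrho$ on $\{|b|<1\}$ makes the jet of $\Psi_\varepsilon$ exactly $G$. For small $\varepsilon$, the density stays positive there, and $0$ is the only critical point. Fix such an $\varepsilon$.

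Cut the support of $\varrho$ into small pieces. On each piece, by Carathéodory's theorem, replace $\varrho$ by a finitely supported positive measure with the same mass and the same contribution to the jet. This changes (2.13) arbitrarily little in $C^{M+1}_{\rm loc}$, and its gradient still differs from $x$ by a fixed bounded amount. After a translation, we obtain a function

$$\Psi^0_w(x)=\tfrac12|x|^2-\sum_kw_k\,g(a_k\cdot x+b_k),\qquad w_k>0,$$

whose only critical point is $x^\circ$, where it has jet $\varepsilon G$. If the pieces are small enough, then the affine map from $w$ to this jet is onto.

*Step 2: removing the thresholds.* The function $\chi(s)=s^2/2-\coth(1)g(s)$ has three critical points, all nondegenerate: a maximum at $0$, and minima at $\pm1$. For a large integer $K$, let

$$\Psi(x,x_0)=\tfrac12|x|^2+K^2\chi(x_0/K)-\sum_kw_k\,g(a_k\cdot x+b_kx_0/K).\tag{2.14}$$

This has the form (2.10) on $\mathbb R^{n+1}$, with real vectors in place of sign vectors. As $K\to\infty$,

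$$\Psi(x,K+x_0)-K^2\chi(1)\longrightarrow\Psi^0_w(x)+\tfrac12\chi''(1)x_0^2,$$

locally uniformly with all derivatives, including those in the parameters.

Introduce Cartesian coordinates $(z,\eta_0)$ centered at $(x^\circ,K)$, with the last axis tilted by a small vector $\vartheta\in\mathbb R^n$. Minimizing over $\eta_0$ near $0$ gives a minimizer $\eta_0(z)$ and a reduced function of $z$. Consider the map

$$(w,\vartheta)\longmapsto\big(\text{jet of the reduced function at }0,\ \nabla\eta_0(0)\big).$$

For $K=\infty$, its value at the weights of Step 1 and $\vartheta=0$ is $(\varepsilon G,0)$. It is a submersion there. Indeed, the first component is submersive in $w$, while the second vanishes for $\vartheta=0$ and has an invertible derivative in $\vartheta$.

We may therefore take $K$ large, move the $a_k,b_k$ to nearby rational values, and adjust $(w,\vartheta)$ slightly so that the value is again $(\varepsilon G,0)$. Varying $w$ further produces every nearby jet $\varepsilon G+r$.

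At a critical point of (2.14), $x$ is bounded, and $x_0$ is within $\mathcal O(1/K)$ of $0$ or $\pm K$. In the first case $\partial_{x_0}^2\Psi<0$. In the second case the point is close to $\pm(x^\circ,K)$, where (2.11) leaves just one critical point. So $\Psi$ has exactly two local minima.

*Step 3: sign vectors.* Add a term with the vector $0$, whose weight keeps the total weight independent of $r$. Replace $\Psi$ by $\lambda^{-2}\Psi(\lambda\,\cdot)$, and rename $\varepsilon$ and $r$ accordingly. For a suitable large $\lambda$, all vectors $\hat a_k$ now lie in $2\mathbb Z^{n+1}$, and the total weight is less than $\frac12$.

Let $l$ be large and even. Divide $p=(n+1)l^2$ coordinates into $n+1$ groups of equal size. Spread the weight of $\hat a_k$ evenly over all $\xi\in\{1,-1\}^p$ whose vector of group sums is $l\hat a_k$. The space $E$ of vectors that are constant on groups is isometric to $\mathbb R^{n+1}$, and the resulting function (2.10) equals $\Psi$ on $E$. By permutation symmetry, its gradient along $E$ lies in $E$.

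For $v\perp E$, the average of $(\xi\cdot v)^2$ over each of our sets of sign vectors is at most $|v|^2l^2/(l^2-1)\le2|v|^2$. Hence (2.10) is uniformly convex in the directions $E^\perp$, with its minimum on $E$. This proves (a). The Morse lemma with parameters gives (2.12), and the claim about the differential follows from $\nabla\eta_0(0)=0$. ∎

Let $r_N\to0$ be jets with $Nr_N$ uniformly bounded below. Consider the Hopfield model with $\beta=\sum_kw_k(0)$ and block sizes $N'w_k(r_N)+\mathcal O(1)$. It satisfies (A1) and (A2). Let $\nu_N$ be the probability measure proportional to $\exp(-N'\Gamma_{r_N})$ on a small fixed ball, and define

$$\mathcal D_N(\varphi)=\tau_N\int_{|z|<N^{-1/(2M)}}|\nabla\varphi|^2d\nu_N,\tag{2.15}$$

where $\tau_N$ is a constant times a power of $N$, with $N\tau_N\to\infty$.

**Lemma 2.7.** *Suppose that the forms (2.15) converge to $\mathcal D$ with respect to maps $Y_N(z)$, and that the functions in (C2) have polynomially bounded $H^1$ norms on the fixed ball. Suppose also that displacing $z$ by at most $N^{-1/2}\ln N$ changes $Y_N(z)$ by $o(1)$ in probability. Then the double of $T_t$ is a scaling limit on the time scale $\theta_N=NN'\tau_N/\lambda^2$.*

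**Proof.** Put $Z_N(S)=(\pm,Y_N(z(\pm x(S))))$ when $\pm x(S)$ is near $x^*$, and give $Z_N$ a fixed value otherwise. Let $\mathcal U_N=\{|z|<N^{-1/(2M)},\ |\eta|<N^{-1/4}\}$.

Rounding the block sizes changes $N'\Phi$ by a function with bounded gradient. So on $\mathcal U_N$, the law of $\pm X$ is $\frac12+o(1)$ times the product of $\nu_N$ and the Gaussian measure proportional to $e^{-N'B}$. Outside $\pm\mathcal U_N$, the density and the mass are smaller than any power of $1/N$. On $\mathcal U_N$ we have

$$\gamma=1+o(1),\qquad\nabla\Phi=o(1),\qquad|\nabla_X\varphi|=(\lambda+o(1))|\nabla_{z,\eta}\varphi|.$$

The first relation holds because the Hessian at $x^*$ is positive semidefinite and singular. By the last hypothesis, we may evaluate $Z_N$ at $X$ instead of $x(S)$.

Suppose that $\|u_N\|_\infty$ and $\theta_N\mathcal E_N(u_N)$ are bounded. Let $\varphi_N^\pm(z)$ be the Gaussian average of $\mathbb E[u_N|X]$ over $|\eta|<N^{-1/4}$, in the chart at $\pm x^*$. By Lemma 2.5(a) and the Gaussian Poincaré inequality on a ball, the mean square of $u_N-\varphi_N^\pm$ on $\pm\mathcal U_N$ is at most $CN\mathcal E_N(u_N)=o(1)$. The same lemma and Jensen's inequality give

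$$\tfrac12\mathcal D_N(\varphi_N^+)+\tfrac12\mathcal D_N(\varphi_N^-)\le(1+o(1))\,\theta_N\mathcal E_N(u_N).$$

This proves (C1) for the double. For (C2), place the given functions of $z$ in the two charts, multiply by fixed cutoffs equal to $1$ near $\pm x^*$, and apply Lemma 2.5(b) to the sum. The complement of $\pm\mathcal U_N$ is negligible, by the bound on the $H^1$ norms. Lemma 2.4 completes the proof. ∎

**Proof of Theorem 1.3.** Let $\delta=1-\alpha/2$, so that $0<\delta<1/\deg V\le\frac12$. Choose an even $M>1/\delta$, and take

$$G=|z|^M,\qquad r_N(z)=\frac{V(N^\delta z)-V(0)}{N'},\qquad Y_N=N^\delta z,\qquad\tau_N=N^{-2\delta}.$$

Then $r_N\to0$. Up to normalization, the density of $Y_N$ is $e^{-V}$ times a factor that is at most $1$ and tends to $1$ locally uniformly.

For $\mathcal D(f)=\int|\nabla f|^2d\mu$, with $\mu$ proportional to $e^{-V}$, condition (C1) follows from Rellich's theorem and lower semicontinuity. In (C2), take $f\circ Y_N$ with $f\in C_c^\infty$. Thus Lemma 2.7 applies. Replacing the coordinate $z$ by its linearization changes $Z_N$ by $\mathcal O(N^{-\delta})$ in probability, which does not affect (1.3). ∎

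**Proof of Theorem 1.2.** Let $\mu_1,\dots,\mu_m$ be the reversible weights. Call $e=\{i,j\}$, $i\ne j$, an edge if $c_e=\mu_iL_{ij}>0$. Then $\mathcal D(f)=\sum_ec_e(f_i-f_j)^2$.

*The polynomial.* Choose points $q_1,\dots,q_m\in\mathbb R^3$ in general position, and let $\mathcal L_e$ be the line through the two points of $e$. These lines meet only at common vertices. With $D=m+2$, define

$$F(q)=U(q)\prod_e\operatorname{dist}(q,\mathcal L_e)^2\prod_i|q-q_i|^{2(D-\deg i)},\tag{2.16}$$

where $U$ is a polynomial with positive infimum. Near $q_i$ we have $F(q_i+v)=F_i(v)(1+\mathcal O(|v|))$, with $F_i$ homogeneous of degree $2D$. On the unit sphere, $F_i$ has only isolated quadratic zeros, so $e^{-F_i}$ is integrable. Write $F=F_e\operatorname{dist}(\cdot,\mathcal L_e)^2$. We choose $U$ such that

$$\int_{\mathbb R^3}e^{-F_i}dv=\mu_i,\qquad\int_{[q_i,q_j]}F_e\,ds=\frac\pi{c_e}.\tag{2.17}$$

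To see that this is possible, note that (2.17) prescribes positive values for the integrals of $U$ against finitely many mutually singular positive measures. These are point masses at the vertices, and measures on the segments. The attainable values form a convex cone, which by the Weierstrass theorem is dense in the positive orthant. Hence it contains the open orthant.

Outside fixed small balls around the vertices, $F$ is at least $c(1+|q|)^6\min(1,\operatorname{dist}(q,\bigcup_e\mathcal L_e))^2$. Over this region,

$$\int(1+|q|^2)\,e^{-\Lambda F}dq\le C/\Lambda\qquad\text{for all }\Lambda>0.\tag{2.18}$$

Let $a=\deg F$. For $z=(z_1,z_2)\in\mathbb R^3\times\mathbb R^{2a}$ and a large even $M>2a$, put

$$G(z)=|z_2|^{2a}F\big(z_1/|z_2|^2\big)+|z|^M.\tag{2.19}$$

The first term is a nonnegative polynomial, homogeneous for the weights $2$ on $z_1$ and $1$ on $z_2$. So $G$ is admissible. We apply Lemma 2.6 with $r_N=0$, which gives a fixed model with property (a).

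*The masses.* Introduce variables $(q,\zeta)$ by

$$z_1=|z_2|^2q,\qquad z_2=\rho\zeta,\qquad\rho=(\varepsilon N')^{-1/M},$$

and put $\Lambda_0=\rho^{2a-M}$ and $\Lambda=\Lambda_0|\zeta|^{2a}$. Since $\Gamma_0=\varepsilon G\,(1+\mathcal O(|z|))$, we may replace $\Gamma_0$ by $\varepsilon G$. The densities agree up to a factor $1+o(1)$ where $NG\le(\ln N)^2$, and elsewhere both are smaller than any power of $1/N$. The density of $(q,\zeta)$ is then proportional to

$$|\zeta|^6\exp\Big(-\Lambda F(q)-|\zeta|^M\big(1+\rho^2|\zeta|^2|q|^2\big)^{M/2}\Big).\tag{2.20}$$

The constants

$$\kappa_1=\int|\zeta|^{6-3a/D}e^{-|\zeta|^M}d\zeta,\qquad\kappa_2=\int|\zeta|^{2-2a}e^{-|\zeta|^M}d\zeta$$

are finite, since $\zeta\in\mathbb R^{2a}$. Near $q_i$, substitute $q=q_i+\Lambda^{-1/(2D)}v$. By dominated convergence and (2.17), this region contributes $(\kappa_1\mu_i+o(1))\Lambda_0^{-3/(2D)}$ to the integral of (2.20). By (2.18), the rest contributes $\mathcal O(1/\Lambda_0)$.

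Let $Y_N$ be the index of the vertex nearest to $q$. Its law tends to $\mu$. It satisfies the last hypothesis of Lemma 2.7, because $\rho^{-2}N^{-1/2}\ln N\to0$. Set

$$\tau_N=(\kappa_1/\kappa_2)\,\rho^4\Lambda_0^{1-3/(2D)}.$$

For large $M$, this is a constant times $N^{\alpha-2}$ with $2<\alpha<3$. The $z_1$-derivatives contribute to $\mathcal D_N(\varphi)$ the amount

$$\frac{1+o(1)}{\kappa_2}\iint|\zeta|^{2-2a}e^{-|\zeta|^M(1+\rho^2|\zeta|^2|q|^2)^{M/2}}\;\Lambda\,|\nabla_q\varphi|^2e^{-\Lambda F}\,dq\,d\zeta .\tag{2.21}$$

*Condition (C2).* Given $f$, choose on each line $\mathcal L_e$ a smooth function $\Xi_e$ that equals $f_i$ near and beyond $q_i$, and $f_j$ near and beyond $q_j$. Extend these to a bounded smooth function $\Xi$ on $\mathbb R^3$ with bounded gradient. We arrange that $\Xi=f_i$ near $q_i$, and that $\Xi$ is constant on the cross sections of a thin tube around each line.

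The function $\varphi(z)=\Xi(q)$ is independent of $N$. It lies in $H^1_{\rm loc}$, since its gradient is $\mathcal O(|z_2|^{-3})$ and $2a>6$. Its $z_2$-gradient is at most $2\rho|\zeta||q|$ times its $z_1$-gradient, and is negligible by (2.18). Gaussian integration across the lines gives

$$\lim_{\Lambda\to\infty}\Lambda\int|\nabla\Xi|^2e^{-\Lambda F}dq=\pi\sum_e\int\frac{\Xi_e'(s)^2}{F_e}\,ds .$$

By (2.18), (2.21) and dominated convergence, $\mathcal D_N(\varphi)$ has the same limit. Taking $\Xi_e'$ nearly proportional to $F_e$ and using (2.17), we make this limit arbitrarily close to $\mathcal D(f)$.

*Condition (C1).* Let $\|\varphi_N\|_\infty$ and $\mathcal D_N(\varphi_N)$ be bounded. In the variables $(v,\zeta)$ near $q_i$, the density of $\nu_N$ converges locally uniformly to a positive function on the connected set $\{\zeta\ne0\}$. The derivatives of $z$ in these variables are locally $\mathcal O(\rho)$. So $\nabla_{v,\zeta}\varphi_N\to0$ in $L^2_{\rm loc}$. Along a subsequence, $\varphi_N$ therefore tends to a constant $f_i$ in $L^2_{\rm loc}$, for each $i$. In particular $\varphi_N\to f$.

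It remains to bound the energy in the channels from below. Parametrize the segment of $e=\{i,j\}$ by arc length as $q(s)$, and let $\bar s$ be the distance to the nearer end. Then $F_e(q(s))$ is comparable to $\bar s^{2D-2}$. With $\zeta$ in a compact set not containing $0$, consider the curves

$$s\longmapsto q(s)+\sigma(s)\,b,\qquad\sigma(s)=\big(\Lambda F_e(q(s))\big)^{-1/2},\qquad\bar s\ge K\Lambda^{-1/(2D)},\tag{2.22}$$

where $b\perp\mathcal L_e$ and $|b|<R$. Here $|\sigma'|\le C\sigma/\bar s\le CK^{-D}$. For fixed $R$ and large $K$, the tubes filled by these curves are therefore disjoint for different edges. The curves have speed $1+\mathcal O(RK^{-D})$, and along them $\Lambda F=|b|^2(1+\mathcal O(RK^{-D}))$.

The volume element is $\sigma^2ds\,db$, and $\int\sigma^{-2}ds\le\pi\Lambda/c_e$ by (2.17). Let $\Delta_b$ be the difference between the values of $\varphi_N$ at the ends of the curve (2.22). The Cauchy–Schwarz inequality on each curve gives

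$$\Lambda\int_{\rm tube}|\nabla_q\varphi_N|^2e^{-\Lambda F}dq\ge\big(1-C_RK^{-D}\big)\frac{c_e}\pi\int_{|b|<R}\Delta_b^2\,e^{-|b|^2}db .\tag{2.23}$$

Average this over $K\in[K_0,2K_0]$. In the variable $v$, the endpoints then range over bounded sets, and the Jacobian of $(K,b)\mapsto v$ is bounded below as $N\to\infty$. Hence $|\Delta_b|\to|f_i-f_j|$ in $L^2(dK\,db\,d\zeta)$.

Insert (2.23) into (2.21). Let $N\to\infty$, then $K_0\to\infty$, then $R\to\infty$, and finally exhaust the range of $\zeta$. This gives $\liminf\mathcal D_N(\varphi_N)\ge\mathcal D(f)$. The theorem now follows from Lemma 2.7. ∎
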